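\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathds{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\lcx}{\le_{\mathrm{cx}}}
\newcommand{\dsquare}{\mathop{\square}\displaylimits}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\essinf}{ess\,inf}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{npb}{Assumption NPB}

\title{Existence of Optimal Allocations with Distortion Risk Measures
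and Finitely Many Switches of Risk Attitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unconstrained risk sharing among $n$ agents with distortion risk measures, where each distortion function is left-continuous and consists of at most $m$ concave or convex pieces. This allows any combination of the usual risk-averse, risk-seeking, quantile-based, S-shaped and inverse S-shaped preferences. For a bounded aggregate risk that admits an independent randomization, we prove that a Pareto-optimal allocation exists if and only if no zero-sum bet has a negative total risk value. In that case, the range of each position can be kept below $C(n,m)$ times the range of the aggregate risk, with a constant that does not otherwise depend on the preferences. The best constant is of order $m$ for two agents and at least exponential in $m$ for three. With infinitely many pieces, an optimum can fail to exist even for two smooth distortion functions whose inf-convolution problem has a finite value. For continuous distortion functions with finitely many strictly concave or strictly convex pieces, and a bounded, continuously distributed aggregate risk, we also show that a competitive equilibrium exists exactly when the minimum of the distortion functions is concave.
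\end{abstract}

\section{Introduction}

Among risk-averse agents, the existence of Pareto-optimal allocations rests on the comonotonic improvement theorem of \cite{LM94}. No position in a comonotonic allocation varies more than the aggregate risk does, and this supplies the compactness that the problem otherwise lacks. Once some agents like some gambles, the argument breaks down. Efficient allocations may contain side bets, and nothing in the problem limits their size. If a zero-sum bet makes the group better off, it can be scaled up and no optimum exists. We ask whether this is the only obstruction.

General existence theorems for unconstrained risk sharing are available under risk aversion; see \cite{JST08} and \cite{FS08} for law-invariant convex risk measures, and \cite{MW20} and \cite{L24} for risk measures consistent with second-order stochastic dominance. Without risk aversion, optima have mainly been obtained by solving particular models. These include Range-Value-at-Risk \citep{ELW18}, VaR-type and tail risk measures \citep{W18,LMWW22}, and a special family of inverse S-shaped distortion functions \citep{LLT25}. For general distortion risk measures, \cite{A15} derived conditions for optimal and asymptotically optimal allocations from an infimal representation, and showed that boundedness of the problem depends only on the preferences. Another line of work limits gambling by a sign constraint on positions; see \cite{ABCN17,ACGN18}, \cite{LLW24} and \cite{GRW24,GRW26}.

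Our starting point is \cite{GRW25}, who single out as an open question how heterogeneous risk attitudes affect the existence of Pareto optima and competitive equilibria. For two agents with distortion functions $h_1$ and $h_2$, their Theorem 2 shows that the inf-convolution of the risk measures is finite if and only if $h_1(p)+h_2(1-p)\ge1$ for all $p$. Their Theorem 3 solves the problem when $h_1\wedge h_2$ is concave or one of the two functions is convex. In general, however, a finite infimum need not be attained (Example \ref{ex:smooth} below). A bet that is worthless on its own can still help, because it changes the ranks at which the agents experience the aggregate loss. Ever larger bets may then bring ever smaller improvements.

We show that this cannot happen if each agent switches between risk aversion and risk seeking only finitely often. Let the $n$ distortion functions be left-continuous with at most $m$ concave or convex pieces each, and let the aggregate risk $X$ be bounded and independent of some uniform random variable. Our main result (Theorem \ref{th:exist}) is that an optimal allocation exists whenever the inf-convolution is finite, that is, whenever there is no profitable zero-sum bet. No relation between the shapes of different agents is needed, and nontrivial bets of value zero are allowed. The result follows from a decomposition (Theorem \ref{th:decomp}): from any allocation $(X_1,\dots,X_n)$ one can extract a zero-sum bet $(B_1,\dots,B_n)$ and an allocation $(R_1,\dots,R_n)$ such that, for every agent,
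\[
\rho_{h_i}(R_i)+\rho_{h_i}(B_i)\le\rho_{h_i}(X_i)
\quad\text{and}\quad \osc(R_i)\le C(n,m)\,\osc(X),
\]
where $\osc$ is the length of the essential range. This takes over the role that comonotonic improvement plays under risk aversion. For two agents the best constant lies between $m-1$ and $9m+7$, while for three agents it is at least $2^{m-2}$ (Theorem \ref{th:lower}). We also settle the equilibrium question for continuous distortion functions with finitely many strictly curved pieces and a continuously distributed $X$ (Theorem \ref{th:eq}).

The proof builds on several known ideas. Treating the risk-averse and the risk-seeking group separately is the idea of Theorem 1 of \cite{GRW25}, which combines comonotonic improvement with the counter-monotonic improvement of \cite{LLW24}. Comonotonic improvement on the cells of a finite partition was used by \cite{L24} for heterogeneous beliefs. Our rounding lemma adapts the proximity argument of \cite{CGST86} from integer programming. The new step is to show that, after such local improvements, the removal of a bet is governed by a system of linear inequalities whose size depends only on $n$ and $m$.

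Section \ref{sec:2} sets up the model, and Section \ref{sec:3} reduces it to allocations with finitely many regimes. Section \ref{sec:4} proves the decomposition and the existence theorem. Section \ref{sec:5} examines their sharpness, Section \ref{sec:6} gives applications and treats equilibria, and Section \ref{sec:7} closes with what remains open.

\section{Problem formulation}\label{sec:2}

Let $(\Omega,\mathcal F,\p)$ be atomless, $\cX=L^\infty$, $n\ge2$ and $[n]=\{1,\dots,n\}$. Random variables represent losses, relations between them hold almost surely, and monotonicity is meant in the weak sense. For $Y\in\cX$ and $u\in[0,1)$, write
\[
S_Y(x)=\p(Y>x),\quad \VaR_u(Y)=\inf\{x:S_Y(x)\le u\},\quad \osc(Y)=\esssup Y-\essinf Y.
\]
Following \cite{GRW25}, let $\cX^\perp$ be the set of $X\in\cX$ that are independent of some uniform random variable. It contains every discrete element of $\cX$.

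Let $\cH$ be the set of increasing $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. The distortion risk measure of $h\in\cH$ \citep{Y87} is
\[
\rho_h(Y)=\int_0^\infty h(S_Y(x))\dd x+\int_{-\infty}^0\big(h(S_Y(x))-1\big)\dd x .
\]
It is monotone, translation invariant and positively homogeneous. With $\tilde h(p)=1-h(1-p)$, we have $\rho_h(-Y)=-\rho_{\tilde h}(Y)$.

For $m\in\mathbb N$, let $\cH_m$ be the set of left-continuous $h\in\cH$ for which there are breakpoints $0=p_0<\dots<p_m=1$ such that $h$ is concave or convex on each $(p_{a-1},p_a]$. Clearly $\cH_m\subset\cH_{m+1}$. Continuous concave and convex distortion functions belong to $\cH_1$. The class $\cH_2$ contains the distortion functions of VaR and Range-VaR, as well as the continuous S-shaped and inverse S-shaped ones, such as those estimated by \cite{TK92}.

Agent $i$ uses $\rho_i=\rho_{h_i}$. The allocations of $X\in\cX$ form the set $\A_n(X)$ of all $(X_1,\dots,X_n)\in\cX^n$ with sum $X$, and the inf-convolution is
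\[
\dsquare_{i=1}^n\rho_i(X)=\inf\left\{\sum_{i=1}^n\rho_i(X_i):(X_1,\dots,X_n)\in\A_n(X)\right\}.
\]
An allocation is \emph{optimal} if it attains this infimum. By translation invariance, optimality is the same as Pareto optimality \citep[Proposition 1]{ELW18}. An element of $\A_n(0)$ is called a \emph{bet}. The following condition says that there is no profitable bet.

\begin{npb}
Every bet $(B_1,\dots,B_n)$ satisfies $\sum_{i=1}^n\rho_i(B_i)\ge0$.
\end{npb}

We use the following standard facts, where $\lcx$ is the convex order. General references are \cite{FS16} and \cite{R13}.
\begin{itemize}
\item[(F1)] Each $Y\in\cX$ equals $\VaR_U(Y)$ for some uniform $U$. If $h\in\cH$ is left-continuous, then $\rho_h(Y)=\int_{[0,1)}\VaR_u(Y)\dd h(u)$, where $\mathrm dh$ gives mass $h(p)$ to $[0,p)$.
\item[(F2)] Let $g$ be continuous, increasing, and concave or convex on $[0,1]$, and put $\rho_g(Y)=\int_0^1\VaR_u(Y)g'(u)\dd u$. Then $\rho_g$ is additive on comonotonic pairs, and $\rho_g(Y)=\E[g'(U)Y]$ if $Y$ is a decreasing function of a uniform $U$. For concave $g$, $\rho_g$ is increasing in $\lcx$. For convex $g$, it is decreasing in $\lcx$, superadditive, and satisfies $\rho_g(Y)\le\E[g'(U)Y]$ for every uniform $U$.
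\item[(F3)] If $W_1,\dots,W_k\in\cX$ have sum $W$, there are increasing functions $g_i$ with $\sum_ig_i(W)=W$ and $g_i(W)\lcx W_i$ \citep{LM94,LR08}.
\item[(F4)] If $Z'$ has the law of $Z$ and is comonotonic with $X$, then $X-Z'\lcx X-Z$. If $W'\lcx W$, then their laws have a coupling with $\E[W\mid W']=W'$ \citep{S65}.
\item[(F5)] If $X\in\cX^\perp$, every law on $\R\times\R^k$ whose first marginal is the law of $X$ is the law of $(X,\mathbf Y)$ for some random vector $\mathbf Y$ on $\Omega$ (the transfer theorem; see \citealp[Chapter 6]{K02}).
\end{itemize}

\section{Problem reduction}\label{sec:3}

In this section and the next, $h_1,\dots,h_n\in\cH_m$. Fix breakpoints $p_{i,0},\dots,p_{i,m}$ for each agent. Call a piece \emph{averse} if $h_i$ is concave on it, and \emph{seeking} otherwise. Which attitude an agent displays depends on the rank of her loss, so we first record these ranks.

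A \emph{frame} for agent $i$ is a partition of $\Omega$ into \emph{cells} $E_{i,1},\dots,E_{i,m}$ with $\p(E_{i,a})=p_{i,a}-p_{i,a-1}$. Given $Y\in\cX$ and \emph{thresholds} $s_0\ge\dots\ge s_m$, we say that $(Y,s)$ \emph{fits} the frame if $s_a\le Y\le s_{a-1}$ on $E_{i,a}$ for each $a\in[m]$. Put
\[
J_{i,a}=h_i(p_{i,a-1}+)-h_i(p_{i,a-1}),\qquad
g_{i,a}(u)=h_i\big(p_{i,a-1}+u\,\p(E_{i,a})\big)-h_i(p_{i,a-1}+)
\]
for $u\in(0,1]$, and $g_{i,a}(0)=0$. Then $g_{i,a}$ is as in (F2). Let $\phi_{i,a}$ be the functional $\rho_{g_{i,a}}$ computed under $\p(\cdot\mid E_{i,a})$, and define
\[
\Phi_i(Y,s)=\sum_{a=1}^m\big(J_{i,a}\,s_{a-1}+\phi_{i,a}(Y)\big).
\]
If $(Y,s)$ fits the frame, then for $u\in[0,1)$ the VaR of $Y$ at level $p_{i,a-1}+u\,\p(E_{i,a})$ equals its VaR at level $u$ under $\p(\cdot\mid E_{i,a})$, which is at most $s_{a-1}$. Hence (F1) gives
\begin{equation}\label{eq:Phi}
\rho_i(Y)\le\Phi_i(Y,s),\quad\text{with equality if } s_{a-1}=\VaR_{p_{i,a-1}}(Y)\text{ for all }a\in[m].
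\end{equation}

Now let $(Y_1,\dots,Y_n)\in\A_n(X)$, and suppose that each $(Y_i,t_i)$ fits a frame of agent $i$. On $E_{i,a}$, agent $i$ is averse or seeking according to her piece $a$, and her \emph{band} is $[t_{i,a},t_{i,a-1}]$. A seeking agent whose position lies in the interior of her band is a \emph{gambler}. We classify the states by the cell of each frame and, for each seeking agent, by whether she is at the bottom, in the interior, or at the top of her band. (A one-point band counts as the bottom.) The classes of positive probability are the \emph{regimes}; there are at most $(3m)^n$ of them. The allocation, with its frames and thresholds, is \emph{regular} if on every regime
\begin{itemize}
\item[(R1)] there is at most one gambler, and her position is comonotonic with $X$;
\item[(R2)] the positions of the other agents are increasing functions of their sum.
\end{itemize}

\begin{theorem}\label{th:improve}
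Suppose that $h_1,\dots,h_n\in\cH_m$ and $X\in\cX^\perp$. For each $(X_1,\dots,X_n)\in\A_n(X)$, there is a regular allocation $(Y_1,\dots,Y_n)$ of $X$, with thresholds $t_1,\dots,t_n$, such that
\[
\rho_i(Y_i)\le\Phi_i(Y_i,t_i)\le\rho_i(X_i)\quad\text{and}\quad \essinf X_i\le Y_i\le\esssup X_i,\qquad i\in[n].
\]
\end{theorem}

\begin{proof}
Write $X_i=\VaR_{U_i}(X_i)$ with $U_i$ uniform. Take $E_{i,a}=\{p_{i,a-1}\le U_i<p_{i,a}\}$, $t_{i,a}=\VaR_{p_{i,a}}(X_i)$ for $a<m$, and $t_{i,m}=\essinf X_i$. Then $(X_i,t_i)$ fits this frame, and $\Phi_i(X_i,t_i)=\rho_i(X_i)$ by \eqref{eq:Phi}. We modify the positions in two steps, keeping frames and thresholds fixed. We may enlarge the probability space, since (F5) transfers the final positions and cell labels back to $\Omega$.

\emph{Step 1.} In a state with two or more gamblers, let $i$ and $k$ be the first two, with positions $x_i$ and $x_k$. The numbers $e$ for which $x_i+e$ and $x_k-e$ stay in the respective bands form a compact interval with $0$ in its interior. Using a new uniform random variable, draw $e$ from the two endpoints with mean zero, and make this transfer. At least one of the two agents stops being a gambler. After $n-1$ rounds, each state has at most one gambler. Each position evolves as a martingale, so its conditional law on a seeking cell increases in convex order. Nothing changes on averse cells.

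\emph{Step 2.} Fix a regime $G$ of the resulting allocation and work under $\p(\cdot\mid G)$. Let $Z$ be the position of the gambler, with $Z=0$ if there is none, and let $W_i$ be the other positions. Replace $Z$ by $Z'$ with the same law and comonotonic with $X$. By (F4), $W'=X-Z'\lcx\sum_iW_i$. Thus there is a coupling of a copy $\hat W'$ of $W'$ and a copy $(\hat W_i)_i$ of $(W_i)_i$ with $\E[\sum_i\hat W_i\mid\hat W']=\hat W'$. Define $w_i$ by $w_i(\hat W')=\E[\hat W_i\mid\hat W']$. The variables $w_i(W')$ sum to $W'$, and $w_i(W')\lcx W_i$ by Jensen's inequality. Applying (F3) to them yields increasing functions $Y_i$ of $W'$ with sum $W'$ and $Y_i\lcx W_i$.

A decrease in convex order keeps a position in its band and leaves a constant unchanged. Hence Step 2 preserves the regimes, and it produces a regular allocation. It does not change the conditional laws on seeking cells. On averse cells it decreases them in convex order, since this order is preserved by mixing. By (F2), neither step increases any $\phi_{i,a}$. The claims now follow from \eqref{eq:Phi} and $t_{i,m}\le Y_i\le t_{i,0}$.
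\end{proof}

If $X$ is continuously distributed, then (R1) and (R2) make every position a function of $X$ on each regime. Thus the agents only need a menu of at most $(3m)^n$ deterministic sharing rules, and a lottery, with odds depending on $X$, that selects one of them. Since ranges do not grow, the theorem also preserves nonnegativity of allocations.

The following construction will be used twice. Take a regular allocation, and let $\mathcal G$ be its partition into regimes or a finite refinement of it, with null sets discarded. For $G\in\mathcal G$ and each non-gambler $i$ on $G$, let $\ell_{G,i}$ and $u_{G,i}$ be the essential infimum and supremum of $Y_i$ on $G$. By (R2), with sums taken over the non-gamblers,
\begin{equation}\label{eq:corners}
\essinf_G\sum_iY_i=\sum_i\ell_{G,i}\quad\text{and}\quad\esssup_G\sum_iY_i=\sum_iu_{G,i}.
\end{equation}
The numbers $\ell_{G,i}$, $u_{G,i}$ and the thresholds of agent $i$ form her finite set $T_i\subset[t_{i,m},t_{i,0}]$ of \emph{checkpoints}. Given increasing functions $f_i$ on $[t_{i,m},t_{i,0}]$, define on each $G$
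\begin{equation}\label{eq:B}
B_i=f_i(Y_i)\ \text{ for non-gamblers } i,\qquad B_j=-\sum_{i\ne j}B_i\ \text{ for the gambler } j\text{, if any}.
\end{equation}

\begin{proposition}\label{prop:finite}
Suppose that $h_1,\dots,h_n\in\cH_m$. If Assumption NPB fails, then it fails for a bet that takes at most $3n(3m)^{2n}$ values in $\R^n$.
\end{proposition}

\begin{proof}
By Theorem \ref{th:improve}, there is a regular bet with $\sum_i\Phi_i(Y_i,t_i)<0$. Let $\mathcal G$ be its regimes, so that $|T_i|\le m+1+2(3m)^n\le3(3m)^n$. For $v\in(0,1)$, let $f_i^v$ fix every checkpoint. Between consecutive checkpoints $\tau<\tau'$, let $f_i^v(x)$ equal $\tau$ if $x<\tau+v(\tau'-\tau)$, and $\tau'$ otherwise. Then $f_i^v$ is increasing and $\int_0^1f_i^v(x)\dd v=x$. Define $B_i^v$ by \eqref{eq:B}, so that $\int_0^1B_i^v\dd v=Y_i$.

On a regime without a gambler, all $Y_i$ are constant by (R2). They are therefore checkpoints, and $B_i^v=Y_i$. On a regime $G$ with gambler $j$, we have $\ell_{G,i}\le B_i^v\le u_{G,i}$ for $i\ne j$, so \eqref{eq:corners} places $B_j^v$ between $\essinf_GY_j$ and $\esssup_GY_j$. Hence $(B_1^v,\dots,B_n^v)$ is a bet, and each $(B_i^v,t_i)$ fits the frame. On each regime, the values of the non-gamblers form a chain in the product of their sets $T_i$. This bounds the number of values as stated.

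On $E_{i,a}$, write $Y_i$ as a decreasing function of a conditionally uniform $U$, and let $\gamma_{i,a}=g_{i,a}'(U)$. By (F2), $\phi_{i,a}(Y_i)=\E[\gamma_{i,a}Y_i\mid E_{i,a}]$ and $\phi_{i,a}(B_i^v)\le\E[\gamma_{i,a}B_i^v\mid E_{i,a}]$. The inequality holds on a seeking cell by convexity of $g_{i,a}$. On an averse cell it is an equality, because $B_i^v=f_i^v(Y_i)$ there. Consequently,
\[
\sum_i\rho_i(B_i^v)\le\sum_{i,a}\big(J_{i,a}t_{i,a-1}+\E[\gamma_{i,a}B_i^v\mid E_{i,a}]\big).
\]
The right-hand side has integral $\sum_i\Phi_i(Y_i,t_i)<0$ over $v$, so it is negative for some $v$.
\end{proof}

\section{Unconstrained allocations}\label{sec:4}

\subsection{Removing a bet from an allocation}

Theorem \ref{th:improve} does not shrink positions, as their bands can be arbitrarily far apart. To shrink them we use a rounding lemma. Let $\eta(z)=\mathrm{sign}(z)(|z|-1)_+$. We write $w\preceq z$ if $w$ lies in the closed interval with endpoints $0$ and $z$; this relation is transitive.

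\begin{lemma}\label{lem:round}
Let $\mathcal L$ be a set of linear forms on $\R^d$, each having at most $n$ nonzero coefficients, all equal to $\pm1$. For every $x\in\R^d$, there is $y\in\R^d$ with $\|x-y\|_\infty\le d\,n^{d/2}$ and $L(y)\preceq\eta(L(x))$ for all $L\in\mathcal L$.
\end{lemma}

\begin{proof}
Add the coordinate forms to $\mathcal L$, and change signs so that $L(x)\ge0$ for all $L\in\mathcal L$. The polyhedral cone $\{v:L(v)\ge0\text{ for all }L\in\mathcal L\}$ is pointed and contains $x$. By Carath\'eodory's theorem, $x=\sum_r\lambda_rv_r$ with at most $d$ terms, where $\lambda_r\ge0$ and each $v_r$ spans an extreme ray. Such a ray solves $d-1$ linearly independent equations $L(v)=0$. By Cramer's rule and Hadamard's inequality, we may take $v_r\in\mathbb Z^d$ with $\|v_r\|_\infty\le n^{d/2}$.

Let $y=\sum_r(\lambda_r-1)_+v_r$. Then $\|x-y\|_\infty\le d\,n^{d/2}$ and $L(y)\ge0$. If $L(y)>0$, some $r$ has $\lambda_r>1$ and $L(v_r)\ge1$, so $L(x)-L(y)=\sum_r(\lambda_r\wedge1)L(v_r)\ge1$. In either case, $L(y)\le(L(x)-1)_+$.
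\end{proof}

Define
\begin{equation}\label{eq:C}
C(2,m)=9m+7,\qquad C(n,m)=d\,n^{d/2}\ \text{ with } d=9n(3m)^n,\quad n\ge3.
\end{equation}
The next result does not require Assumption NPB.

\begin{theorem}\label{th:decomp}
Suppose that $h_1,\dots,h_n\in\cH_m$ and $X\in\cX^\perp$. For each $(X_1,\dots,X_n)\in\A_n(X)$, there are $(R_1,\dots,R_n)\in\A_n(X)$ and a bet $(B_1,\dots,B_n)$ such that
\[
\rho_i(R_i)+\rho_i(B_i)\le\rho_i(X_i)\quad\text{and}\quad\osc(R_i)\le C(n,m)\,\osc(X),\qquad i\in[n].
\]
\end{theorem}

\begin{proof}
If $X$ is constant, take $R_i=X/n$ and $B_i=X_i-R_i$. Otherwise, by translation invariance and positive homogeneity, we may assume that $|X|\le1$ and $\osc(X)=2$. Let $\mathbf Y=(Y_1,\dots,Y_n)$ be the regular allocation from Theorem \ref{th:improve}, and write $\Sigma(x)=x_1+\dots+x_n$.

\emph{Step 1: refining the regimes.} On a regime with gambler $j$ and band $[t^-,t^+]$, let $\mathbf Y^\pm$ be the vector $\mathbf Y$ with $Y_j$ replaced by $t^\pm$. Then
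\begin{equation}\label{eq:Ypm}
\Sigma(\mathbf Y^\pm)=X+t^\pm-Y_j,
\end{equation}
so $\Sigma(\mathbf Y^+)\ge-1$ and $\Sigma(\mathbf Y^-)\le1$. Split the regime according to whether $\Sigma(\mathbf Y^+)>1$ and whether $\Sigma(\mathbf Y^-)<-1$. On each part, each of the two sums stays in one of the intervals
\begin{equation}\label{eq:three}
(-\infty,-1],\qquad[-1,1],\qquad[1,\infty).
\end{equation}
Let $\mathcal G$ be the refined partition and $T_i$ the corresponding checkpoints. Then $|\mathcal G|\le4(3m)^n$ and $|T_i|\le m+1+8(3m)^n\le9(3m)^n$.

\emph{Step 2: rounding the checkpoints.} We claim that there are functions $f_i$ on $[t_{i,m},t_{i,0}]$ such that, with $r_i(x)=x-f_i(x)$ and $F(x)=\sum_if_i(x_i)$,
\begin{itemize}
\item[(a)] $f_i$ and $r_i$ are increasing;
\item[(b)] $F(\tau)\preceq\eta(\Sigma(\tau))$ for every $\tau\in T_1\times\dots\times T_n$;
\item[(c)] $r_i(t_{i,0})-r_i(t_{i,m})\le2C(n,m)$.
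\end{itemize}
For $n\ge3$, apply Lemma \ref{lem:round} to the vector with coordinates $x_{i,\tau}=\tau$, indexed by $i\in[n]$ and $\tau\in T_i$. Use all forms $x_{i,\tau'}-x_{i,\tau}$ and $x_{1,\tau_1}+\dots+x_{n,\tau_n}$. Set $f_i(\tau)=y_{i,\tau}$ and interpolate linearly. The first family of forms gives (a), the second gives (b), and the norm bound gives (c). The case $n=2$ is treated in Step 5.

\emph{Step 3: the bet and the remainder.} Define $B_i$ by \eqref{eq:B}, and let $R_i=Y_i-B_i$. Suppose that $\ell,u\in T_1\times\dots\times T_n$, and that $\Sigma(\ell)$ and $\Sigma(u)$ lie in the same interval in \eqref{eq:three}. Then
\begin{equation}\label{eq:box}
F(x)\preceq\eta(\Sigma(x))\quad\text{whenever }\ell\le x\le u\text{ componentwise}.
\end{equation}
Indeed, $F$ and $\Sigma-F$ are increasing by (a). For the middle interval, (b) gives $F(\ell)=F(u)=0$, so $F(x)=0$. For the right interval, $F(x)\ge F(\ell)\ge0$ and $\Sigma(x)-F(x)\ge\Sigma(\ell)-F(\ell)\ge1$. The left interval is symmetric.

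On $G\in\mathcal G$ without a gambler, $\Sigma(\mathbf Y)=X\in[-1,1]$. By \eqref{eq:corners}, we can apply \eqref{eq:box} with the corners $(\ell_{G,i})_i$ and $(u_{G,i})_i$, which gives $\sum_iB_i=0$. Thus $(B_1,\dots,B_n)$ is a bet and $(R_1,\dots,R_n)\in\A_n(X)$.

On $G\in\mathcal G$ with gambler $j$, use the corners with coordinates $\ell_{G,i}$ and $u_{G,i}$ for $i\ne j$, and with $j$th coordinate $t^\pm$. By \eqref{eq:corners} and Step 1, \eqref{eq:box} applies to $\mathbf Y^\pm$. Since $|X|\le1$, we have $\eta(X+z)\preceq z$ for every real $z$. Together with \eqref{eq:Ypm}, this yields
\[
f_j(t^\pm)-B_j=F(\mathbf Y^\pm)\preceq\eta(X+t^\pm-Y_j)\preceq t^\pm-Y_j .
\]
As $t^-\le Y_j\le t^+$, it follows that
\[
f_j(t^-)\le B_j\le f_j(t^+)\quad\text{and}\quad r_j(t^-)\le R_j\le r_j(t^+).
\]
For non-gamblers, the corresponding inequalities follow from (a). Hence both $(B_i,f_i(t_i))$ and $(R_i,r_i(t_i))$ fit the frame of agent $i$, where $f_i$ and $r_i$ act on each threshold. In particular, (c) gives $\osc(R_i)\le2C(n,m)$.

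\emph{Step 4: the risk values.} On an averse cell, agent $i$ is never a gambler. There $B_i=f_i(Y_i)$ and $R_i=r_i(Y_i)$ are comonotonic, so $\phi_{i,a}(R_i)+\phi_{i,a}(B_i)=\phi_{i,a}(Y_i)$. On a seeking cell, superadditivity gives $\phi_{i,a}(R_i)+\phi_{i,a}(B_i)\le\phi_{i,a}(Y_i)$. The thresholds add up exactly. By \eqref{eq:Phi} and Theorem \ref{th:improve},
\[
\rho_i(R_i)+\rho_i(B_i)\le\Phi_i(R_i,r_i(t_i))+\Phi_i(B_i,f_i(t_i))\le\Phi_i(Y_i,t_i)\le\rho_i(X_i).
\]

\emph{Step 5: the functions $f_i$ for two agents.} Let $P=T_1\cup(-T_2)$ and $N=\bigcup_{\tau\in P}[\tau,\tau+1]$. Define
\[
f(x)=\int_0^x\id_{\{z\notin N\}}\dd z,\qquad f_1(x)=f(x),\qquad f_2(x)=-f(-x).
\]
Property (a) is clear. For $\tau<\tau'$ in $P$, we have $0\le f(\tau')-f(\tau)\le(\tau'-\tau-1)_+$, which gives (b). For (c), it suffices to show that $N$ has length at most $18m+14$.

Let $Q$ be the set of all $t_{1,a}$ and $-t_{2,a}$. Then $|Q|\le2m+2$ and $P\subset[\min Q,\max Q]$. The points of $P$ within distance $2$ of $Q$ contribute at most $5|Q|$ to the length of $N$. Now let $q<q'$ be consecutive points of $Q$, and consider the states in which both $Y_1$ and $-Y_2$ lie in $(q+1,q'-1)$. These states have the same cells, and no agent is at a threshold. If there is a gambler, then $\Sigma(\mathbf Y^+)>1$ and $\Sigma(\mathbf Y^-)<-1$. So, up to a null set, they all belong to a single $G_q\in\mathcal G$.

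A point of $P\cap(q+2,q'-2)$ is the essential infimum or supremum of $Y_1$ or $-Y_2$ on some $G\in\mathcal G$. Because $|Y_1+Y_2|\le1$, this $G$ contains states of the above kind with positive probability, so $G=G_q$. Hence there are at most four such points. The length of $N$ is therefore at most $5(2m+2)+4(2m+1)=18m+14$.
\end{proof}

The two attitudes play complementary roles in this proof. Averse agents give up only layers of their positions, on which their risk values are additive. These layers need not sum to zero, and the gambler absorbs the discrepancy. She can do so because her risk value is locally superadditive.

\subsection{Existence of optimal allocations}

We can now prove the main result.

\begin{theorem}\label{th:exist}
For $h_1,\dots,h_n\in\cH_m$, the following are equivalent.
\begin{itemize}
\item[(i)] Assumption NPB holds.
\item[(ii)] $\sum_{i=1}^n\rho_i(B_i)\ge0$ for every bet taking at most $3n(3m)^{2n}$ values.
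\item[(iii)] $\square_{i=1}^n\rho_i(X)>-\infty$ for some $X\in\cX$.
\item[(iv)] Every $X\in\cX^\perp$ has an optimal allocation.
\item[(v)] Every $X\in\cX^\perp$ has a regular optimal allocation $(X_1,\dots,X_n)$ with
\begin{equation}\label{eq:bound}
\osc(X_i)\le C(n,m)\,\osc(X),\qquad i\in[n].
\end{equation}
\end{itemize}
For $n=2$, these statements are also equivalent to $h_1\ge\tilde h_2$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:finite} gives (i) $\Leftrightarrow$ (ii). The implications (v) $\Rightarrow$ (iv) $\Rightarrow$ (iii) are clear, since $0\in\cX^\perp$.

(iii) $\Rightarrow$ (i): For a bet $(B_1,\dots,B_n)$ and $c>0$, the allocation $(X+cB_1,cB_2,\dots,cB_n)$ has total risk value at most $\esssup X+c\sum_i\rho_i(B_i)$. Let $c\to\infty$.

(i) $\Rightarrow$ (v): By Theorem \ref{th:decomp} and Assumption NPB, there is a minimizing sequence $(R_1^k,\dots,R_n^k)$ that satisfies \eqref{eq:bound}. Cash transfers do not change the total risk value, so we may assume $\essinf R_i^k=0$ for $i<n$. All positions are then bounded by a common constant $M$. Along a subsequence, the laws of $(X,R_1^k,\dots,R_n^k)$ converge weakly. By (F5), the limit is the law of some $(X,R_1,\dots,R_n)$. The identity $\sum_iR_i=X$ and the bound \eqref{eq:bound} pass to the limit.

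The portmanteau theorem gives $S_{R_i}(x)\le\liminf_kS_{R_i^k}(x)$ for all $x$. Since $h_i$ is increasing and left-continuous, Fatou's lemma yields
\[
\rho_i(R_i)=-M+\int_{-M}^Mh_i(S_{R_i}(x))\dd x\le\liminf_{k\to\infty}\rho_i(R_i^k).
\]
So $(R_1,\dots,R_n)$ is optimal. Theorem \ref{th:improve} makes it regular without increasing risk values or ranges.

Finally, for $n=2$, Assumption NPB says that $\rho_{h_1}\ge\rho_{\tilde h_2}$ on $\cX$. This is equivalent to $h_1\ge\tilde h_2$, as in Theorem 2 of \cite{GRW25}.
\end{proof}

Thus, on $\cH_m$ and $\cX^\perp$, the finiteness condition of \cite{GRW25} is exactly the condition for existence with two agents. For more agents, (ii) is a condition on finitely many probabilities and payoffs. It holds, for instance, if $h_i(p)\ge p$ for all $i$ and $p$, because then $\rho_i\ge\E$. Such agents are called weakly risk averse.

\section{Sharpness of the results}\label{sec:5}

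\subsection{The size of efficient side bets}

For risk-averse agents, \eqref{eq:bound} holds with constant $1$. The next result shows that weak risk aversion is very different, and that a third agent changes the order of growth.

\begin{theorem}\label{th:lower}
Let $m\ge2$ and $n\in\{2,3\}$. There are continuous $h_1,\dots,h_n\in\cH_m$ with $h_i(p)\ge p$ for all $p$, and an event $A$ with $0<\p(A)<1$, such that every optimal allocation of $\id_A$ satisfies
\[
\osc(X_1)=m-1\quad\text{if } n=2,\qquad \osc(X_1)=2^{m-2}\quad\text{if } n=3.
\]
\end{theorem}

\begin{proof}
We specify a set $\Lambda\subset\{0,\dots,m-1\}^n$ and numbers $x_\lambda\in\{0,1\}$, and consider the linear system
\begin{equation}\label{eq:system}
y_{1,\lambda_1}+\dots+y_{n,\lambda_n}=x_\lambda,\qquad\lambda\in\Lambda.
\end{equation}
For $n=2$, take the pairs $(k,k)$ with $x_\lambda=0$ and the pairs $(k+1,k)$ with $x_\lambda=1$. Up to an additive constant for each agent, the only solution is $y_{1,k}=-y_{2,k}=k$. For $n=3$, take $(1,0,0)$ with $x_\lambda=1$, and the triples
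\[
(0,0,0),\qquad(k,0,k),\ (0,k,k)\quad(1\le k\le m-1),\qquad(k,k,k+1)\quad(1\le k\le m-2)
\]
with $x_\lambda=0$. Up to additive constants, the only solution is $y_{i,0}=0$ and $y_{1,k}=y_{2,k}=-y_{3,k}=2^{k-1}$ for $k\ge1$. In both cases, denote the displayed solution by $z$.

Choose positive probabilities $(\pi_\lambda)_{\lambda\in\Lambda}$ that are linearly independent over $\mathbb Q$. Let $L=(L_1,\dots,L_n)$ have this law, and put $\id_A=x_L$ and $Z_i=z_{i,L_i}$. Then $(Z_1,\dots,Z_n)\in\A_n(\id_A)$, and each $Z_i$ takes $m$ values. Let $D_i$ be the range of $S_{Z_i}$. Between consecutive points $p'<p''$ of $D_i$, define
\[
h_i(p)=p+(p-p')(p''-p).
\]
Then $h_i\in\cH_m$ is continuous, and $h_i(p)\ge p$ with equality exactly on $D_i$. Hence $\rho_i(Y)\ge\E[Y]$, with equality if and only if $S_Y$ takes values in $D_i$. In particular, $(Z_1,\dots,Z_n)$ is optimal, with total risk value $\p(A)$.

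Let $(X_1,\dots,X_n)$ be any optimal allocation. Then $S_{X_i}$ takes values in $D_i$, so $u\mapsto\VaR_u(X_i)$ is constant between consecutive points of $D_i$. By (F1), $X_i=y_{i,L_i'}$ for some numbers $y_{i,k}$ and a random variable $L_i'$ with the law of $L_i$. The arrays $w$ with $\sum_iw_{i,L_i'}=\id_A$ form an affine space that contains $y$ and is defined by equations with integer coefficients. Its rational points are therefore dense in it. Taking expectations, every $w$ in this space satisfies
\[
\sum_{\lambda\in\Lambda}\pi_\lambda\,(w_{1,\lambda_1}+\dots+w_{n,\lambda_n}-x_\lambda)=0 .
\]
If $w$ is rational, linear independence forces $w$ to solve \eqref{eq:system}. By density, $y$ solves \eqref{eq:system} too. Hence $\osc(X_1)=\osc(Z_1)$, as claimed.
\end{proof}

\subsection{The role of the assumptions}

The first example shows that smoothness cannot replace the finite number of pieces. It uses a pair $(h,\tilde h)$ of the kind studied in Proposition 1 of \cite{GRW25}.

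\begin{example}[A finite value that is not attained]\label{ex:smooth}
Let $\kappa(u)=\exp(-(u-\frac12)^{-2})\sin((u-\frac12)^{-1})$, with $\kappa(\frac12)=0$, and $h(p)=p+\int_0^p\kappa(u)\dd u$. Since $|\kappa|<1$ and $\kappa$ is odd about $1/2$, the function $h\in\cH$ is strictly increasing and infinitely differentiable. The set $D=\{\kappa<0\}$ has length $1/2$. Up to null sets, it is the unique minimizer of $\int_{D'}h'$ over sets $D'$ of length $1/2$, and it is not a finite union of intervals.

Take $h_1=h$ and $h_2=\tilde h$, so that Assumption NPB holds, and let $\p(A)=1/2$. An allocation $(W+\id_A,-W)$ of $\id_A$ has total risk value
\[
\rho_h(W+\id_A)-\rho_h(W)=\int_0^1\int_{D_t}h'(u)\dd u\dd t,
\qquad D_t=\bigcup_{k\in\mathbb Z}\big[S_W(t+k),\,S_{W+\id_A}(t+k)\big).
\]
The intervals are disjoint because $S_{W+\id_A}(x+1)\le S_W(x)$. Their lengths are $\p(A\cap\{t+k-1<W\le t+k\})$, which sum to $1/2$. Only finitely many are nonempty, since $W$ is bounded. So every allocation has a value strictly above $\int_Dh'$.

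Conversely, let $D'$ be a finite union of intervals of total length $1/2$. Take a uniform $U$ with $A=\{U\in D'\}$, and let $-W$ be the number of endpoints of $D'$ below $U$. Both $W$ and $W+\id_A$ are decreasing functions of $U$, so the total risk value is $\E[h'(U)\id_A]=\int_{D'}h'$. Approximating $D$ by such sets shows that the inf-convolution equals $\int_Dh'$. It is finite and not attained.
\end{example}

The independent randomization cannot be dropped either.

\begin{example}[No randomization]\label{ex:random}
Let $\Omega=[0,1]$ with Lebesgue measure, $X(\omega)=\omega$, and $h_1(p)=h_2(p)=\min\{4p^2,1\}$. These functions belong to $\cH_2$, and $h_1\ge\tilde h_2$. For $(X_1,X_2)\in\A_2(X)$, put $c_i=\VaR_{1/2}(X_i)$, $c=c_1+c_2$ and $Y_i=(X_i-c_i)_+$. Then $Y_1+Y_2\ge(X-c)_+$, and the total risk value is
\[
c+4\int_0^\infty\!(S_{Y_1}^2+S_{Y_2}^2)\ \ge\ c+2\int_0^\infty\!(S_{Y_1}+S_{Y_2})^2\ \ge\ c+2\int_0^\infty\! S_{Y_1+Y_2}^2\ \ge\ c+2\int_c^\infty\! S_X^2 .
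\]
For the middle step, take an independent copy $(Y_1',Y_2')$ and integrate $\sum_{i,k}Y_i\wedge Y_k'\ge(Y_1+Y_2)\wedge(Y_1'+Y_2')$, which is strict when all four variables are positive.

The last expression has the unique minimizer $c^*=1-1/\sqrt2$. Its minimum is approached by $X_2=(X-c^*)_+\id_{\{\lfloor kX\rfloor\text{ is even}\}}$ as $k\to\infty$. An optimal allocation would therefore have $Y_1+Y_2=(X-c^*)_+$, $Y_1Y_2=0$ and $S_{Y_1}=S_{Y_2}$. This means that $\p(Y_1>0\mid X)=1/2$ on $\{X>c^*\}$, which is impossible since $X$ generates $\mathcal F$.
\end{example}

Boundedness of $X$ also matters. For certain piecewise linear inverse S-shaped distortion functions, \cite{LLT25} show that no optimal allocation exists when the aggregate risk is unbounded from above.

\section{Applications and competitive equilibria}\label{sec:6}

We first record three consequences of Theorem \ref{th:exist}. They concern participation, the link with the nonnegative allocations of \cite{GRW25}, and errors in the elicited preferences.

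\begin{corollary}
Suppose that $h_1,\dots,h_n\in\cH_m$ satisfy Assumption NPB and $X\in\cX^\perp$. Write $C=C(n,m)$.
\begin{itemize}
\item[(i)] For any endowments $(\xi_1,\dots,\xi_n)\in\A_n(X)$, some optimal allocation satisfies \eqref{eq:bound} and $\rho_i(X_i)\le\rho_i(\xi_i)$ for all $i$.
\item[(ii)] If $\essinf X\ge(n-1)C\,\osc(X)$, then some optimal allocation is nonnegative.
\item[(iii)] If $g_1,\dots,g_n\in\cH_m$ also satisfy Assumption NPB, then
\[
\left|\dsquare_{i=1}^n\rho_{h_i}(X)-\dsquare_{i=1}^n\rho_{g_i}(X)\right|\le C\,\osc(X)\sum_{i=1}^n\sup_{p\in[0,1]}|h_i(p)-g_i(p)|.
\]
\end{itemize}
\end{corollary}

\begin{proof}
Take an optimal allocation satisfying \eqref{eq:bound}. For (i), we have $\sum_i\rho_i(X_i)\le\sum_i\rho_i(\xi_i)$, so cash transfers achieve all $n$ inequalities. For (ii), transfer cash so that $\essinf X_i=0$ for $i<n$; then $X_n\ge0$ by \eqref{eq:bound}. For (iii), use $|\rho_h(Y)-\rho_g(Y)|\le\osc(Y)\sup|h-g|$ at such an optimal allocation of each market.
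\end{proof}

Given endowments $(\xi_1,\dots,\xi_n)\in\A_n(X)$, a \emph{competitive equilibrium} consists of a price density $\psi\ge0$ with $\E[\psi]=1$ and an allocation $(X_1,\dots,X_n)$ of $X$ such that $X_i$ minimizes $\rho_i$ over $\{Y\in\cX:\E[\psi Y]\ge\E[\psi\xi_i]\}$. Equilibria require much more than Assumption NPB. In the next result, the sufficiency part is the classical layer construction for risk-averse agents.

\begin{theorem}\label{th:eq}
Suppose that each $h_i\in\cH_m$ is continuous, and strictly concave or strictly convex on each of its pieces. Let $X\in\cX$ have a continuous distribution function. For any endowments, a competitive equilibrium exists if and only if $h=\bigwedge_{i=1}^nh_i$ is concave.
\end{theorem}

\begin{proof}
``If'': Let $\psi=h'(S_X(X))$, and let $\iota(t)$ be the first index that minimizes $h_i(S_X(t))$. Set $X_i=c_i+\int_{\essinf X}^X\id_{\{\iota(t)=i\}}\dd t$, with $c_i$ chosen so that $\E[\psi X_i]=\E[\psi\xi_i]$. These positions sum to $X$, and $\rho_i(X_i)=\rho_h(X_i)=\E[\psi X_i]$. Concavity of $h$ gives $\rho_i(Y)\ge\rho_h(Y)\ge\E[\psi Y]$ for all $Y\in\cX$, so we have an equilibrium.

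``Only if'': By translation invariance, the optimal value of agent $i$ is $\E[\psi\xi_i]+\inf_Y\{\rho_i(Y)-\E[\psi Y]\}$. The infimum is finite, so it is zero by positive homogeneity. Hence $\rho_i(Y)\ge\E[\psi Y]$ for all $Y$, with equality at $X_i$. Define
\[
\Psi(p)=\max\{\E[\psi\id_D]:\p(D)=p\}=\int_0^p\VaR_u(\psi)\dd u .
\]
This function is continuous and concave, and testing with indicators gives $\Psi\le h$. Moreover,
\[
0=\rho_i(X_i)-\E[\psi X_i]=\int_\R\big(h_i(S_{X_i}(t))-\E[\psi\id_{\{X_i>t\}}]\big)\dd t,
\]
and the integrand is nonnegative. Therefore, for almost every $t$,
\begin{equation}\label{eq:contact}
h_i(S_{X_i}(t))=\Psi(S_{X_i}(t))=\E[\psi\id_{\{X_i>t\}}].
\end{equation}
By the Neyman--Pearson lemma, the second equality implies $\{\psi>c\}\subset\{X_i>t\}\subset\{\psi\ge c\}$ for some $c\in[0,\infty]$.

Suppose that $\p(\psi=c_0)>0$. Then $\Psi$ is affine on $[\p(\psi>c_0),\p(\psi\ge c_0)]$, where it meets each $h_i$ at most $2m$ times. By \eqref{eq:contact} and right-continuity, $\p(X_i>t\mid\psi=c_0)$ takes finitely many values. So each $X_i$ takes finitely many values on $\{\psi=c_0\}$, and the law of $X$ has an atom, a contradiction.

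Thus $\psi$ is continuously distributed. It follows that each $X_i$, and hence $X$, is an increasing function of $\psi$. By comonotonic additivity,
\[
\rho_h(X)=\sum_{i=1}^n\rho_h(X_i)\le\sum_{i=1}^n\rho_i(X_i)=\E[\psi X]=\rho_\Psi(X).
\]
The continuous nonnegative function $(h-\Psi)\circ S_X$ therefore has integral zero, so it vanishes. As $S_X$ takes every value in $[0,1]$, we conclude that $h=\Psi$ is concave.
\end{proof}

For example, let two agents share the inverse S-shaped function $h(p)=(1+(2p-1)^3)/2$. Since $h=\tilde h$, every $X\in\cX^\perp$ has a Pareto-optimal allocation. Since $h$ is not concave, no continuously distributed $X\in\cX$ has a competitive equilibrium.

\section{Conclusion}\label{sec:7}

For left-continuous distortion functions with finitely many concave or convex pieces, and a bounded aggregate risk with independent randomization, a profitable bet is the only obstacle to efficient risk sharing (Theorem \ref{th:exist}). When there is none, an optimum can be organized into finitely many regimes with at most one gambler each. The size of its side bets is controlled by the aggregate risk, the number of agents and the number of pieces. Examples \ref{ex:smooth} and \ref{ex:random} show that neither the finite number of pieces nor the randomization can be omitted.

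Our results do not give a closed form for the inf-convolution. The constant in \eqref{eq:C} has the right order for two agents, but we do not know the right order for more. For three agents, the best constant lies between $2^{m-2}$ and $\exp(O(m^3))$.

\end{document}
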